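# The Critical Smoothness for Limiting Examples in Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

We determine, on a logarithmic scale, how smooth two functions on an infinite dimensional Banach space $X$ can be if the sum of their subdifferentials is empty at every point. Their second differences can be $O(t/\log^s(1/t))$ exactly when $s\le 1-1/q(X)$, where $q(X)$ is the infimum of the power types of equivalent uniformly convex norms. In separable or reflexive spaces the examples also satisfy the singular qualification condition everywhere. Above the critical exponent the fuzzy sum rule holds with Fréchet derivatives taken at a single point.

*Keywords:* Nonsmooth analysis, sum rule, singular subdifferential, Zygmund class, Fréchet differentiability, superreflexivity

*Mathematics Subject Classification:* 49J52, 46G05, 46B20, 26B05

## 1. Introduction

For lower semicontinuous functions on a finite dimensional space, the qualification condition $\partial^\infty f_1(x)\cap(-\partial^\infty f_2(x))=\{0\}$ yields the sum rule
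$$\partial(f_1+f_2)(x)\subset\partial f_1(x)+\partial f_2(x).$$
The standard infinite dimensional versions add a Lipschitz or compactness assumption [5, 14]. Borwein and Zhu [2] showed by convex examples that some such assumption is needed. They also gave up convexity to obtain examples that are Hölder continuous of any prescribed order below one [2, Section 6.2].

Those Hölder functions have large second differences, and they are locally Lipschitz off two proper closed subspaces, so the failure is confined to a nowhere dense set. We ask how close to affine the summands can be if the failure is not to be avoided by moving the point or by perturbing the data smoothly. The answer depends on the geometry of the space. We begin with notation.

All spaces are real, $B_X$ is the closed unit ball and $B(x,r):=x+rB_X$. Let $f:X\to\mathbb R$ be continuous. As in [2], $x^*\in D_Ff(x)$ means that $f-g$ has a local minimum at $x$ for some $g$ that is $C^1$ near $x$ with $\nabla g(x)=x^*$. The *limiting subdifferential* $\partial f(x)$ consists of the weak-star limits of sequences $x_n^*\in D_Ff(x_n)$ with $x_n\to x$. The *singular subdifferential* $\partial^\infty f(x)$ consists of the corresponding limits of $t_nx_n^*$ with $t_n\to0^+$. The Clarke objects $\partial_cf(x)$ and $\partial_c^\infty f(x)$ consist of those $x^*$ for which $(x^*,-1)$, respectively $(x^*,0)$, is a Clarke normal to $\operatorname{epi}f$ at $(x,f(x))$.

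**Definition 1.1.** For $s,t>0$ put $\alpha_s(t):=(\log_2(2+1/t))^{-s}$ and $\omega_s(t):=t\alpha_s(t)$. Write
$$\Delta_h^2f(x):=f(x+h)+f(x-h)-2f(x).$$
The class $\Lambda_s(X)$ consists of the continuous $f:X\to\mathbb R$ with
$$[f]_s:=\sup_{x\in X,\ h\ne0}\frac{|\Delta_h^2f(x)|}{\omega_s(\|h\|)}<\infty .$$
Let $q(X)$ be the infimum of those $q\ge2$ for which some equivalent norm on $X$ has modulus of convexity at least $ct^q$, $c>0$, with $\inf\emptyset=\infty$. Put
$$s(X):=1-1/q(X)\in[1/2,1].$$

The classes $\Lambda_s(X)$ decrease as $s$ increases and are unchanged by renorming. By the theorems of Enflo [8] and Pisier [15], $s(X)<1$ exactly when $X$ is superreflexive. For $X=\ell_q$ or $L_q[0,1]$ with $1<q<\infty$ one has $s(X)=1-1/\max\{q,2\}$.

**Theorem 1.2.** *Let $X$ be an infinite dimensional Banach space and let $s>0$.*

(a) *Suppose $s>s(X)$. Then any sequence $f_1,f_2,\dots$ in $\Lambda_s(X)$ has a dense set of common points of Fréchet differentiability. Moreover, if $x^*\in D_F(f_1+\dots+f_m)(\bar x)$ and $\eta>0$, then some such point $x\in B(\bar x,\eta)$ satisfies*
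$$\|\nabla f_1(x)+\dots+\nabla f_m(x)-x^*\|\le\eta .$$

(b) *Suppose $s\le s(X)$. Then there are bounded $f_1,f_2\in\Lambda_s(X)$ that have no common point of Gâteaux differentiability and satisfy*
$$\partial f_1(x)+\partial f_2(x)=\partial_cf_1(x)+\partial_cf_2(x)=\emptyset\qquad\text{for every }x\in X.$$
*If $X$ is separable or reflexive, one can also arrange that $\partial^\infty f(x)\cup\partial_c^\infty f(x)=\{0\}$ for every $x\in X$ and every linear combination $f$ of $f_1$ and $f_2$.*

**Remark 1.3.** (a) For every function $f$ and integer $j\geq 0$,
$$f(y+h)-f(y)=2^{-j}\big(f(y+2^jh)-f(y)\big)-\sum_{l=0}^{j-1}2^{-l-1}\Delta^2_{2^lh}f(y+2^lh).\tag{1.1}$$
Taking $2^j\|h\|$ comparable to 1 shows that bounded members of $\Lambda_s(X)$ have modulus of continuity $O(t\log(1/t))$. Our examples are therefore Hölder of all orders below one at once. The powers of distance functions used in [2] lie in no $\Lambda_s(X)$.

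(b) For the pair in Theorem 1.2(b), the sum rule fails wherever its left side is nonempty. This persists when arbitrary $C^1$ functions are added to $f_1$ and $f_2$. With $f_3:=-f_1-f_2$, every point minimizes $f_1+f_2+f_3$, and no point satisfies $0\in\partial_cf_1(x)+\partial_cf_2(x)+\partial_cf_3(x)$.

(c) The usual fuzzy sum rule [3, 9] takes a subderivative of each summand at a point of its own. Theorem 1.2 says for which classes $\Lambda_s(X)$ these points can always be made to coincide.

The closest differentiability results that we know are finite dimensional. The exponent $1/2$ on the line is due to Weiss and Zygmund [18], and the general square function criterion to Stein and Zygmund [16, 17]. See [7] for later work on the Zygmund class in $\mathbb R^d$. In infinite dimensions, common points of Fréchet differentiability have been studied mainly for Lipschitz functions, under smoothness or asymptotic smoothness assumptions on the space [12]. Our functions need not be Lipschitz, and the relevant invariant is uniform convexity.

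Section 2 proves part (a). Sections 3 and 4 prove part (b), and Section 5 gives consequences and a concrete example. The letters $C$ and $c$ denote positive constants that may change from line to line.

## 2. The sum rule at a single point

We first recall the finite dimensional result, which is contained in [16, Chapter VIII].

**Theorem 2.1.** *If $X$ is finite dimensional and $s>1/2$, then each $f\in\Lambda_s(X)$ is differentiable almost everywhere.*

There is no Lebesgue measure to use in our setting, so we construct the point one scale at a time. The first step is affine approximation on balls. That nontrivial type permits this is known from Brudnyi and Kalton [4, Theorem 3.12]. For our classes there is a short direct proof.

**Lemma 2.2.** *Let $X$ be superreflexive and $f\in\Lambda_s(X)$. There is $C=C(X,[f]_s)$ such that for each ball $B(x,r)$ one can choose $a\in X^*$ for which $g(y):=f(y)-f(x)-\langle a,y-x\rangle$ satisfies*
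$$|g(y)|\le C\omega_s(r)\qquad(y\in B(x,r)),\tag{2.1}$$
$$|g(y+h)-g(y)|\le C\omega_s(r)\,\theta\log(1/\theta)\qquad(y\in B(x,r/2),\ \|h\|\le\theta r,\ 0<\theta\le1/2).\tag{2.2}$$

**Proof.** Let $\xi$ be a random vector with finitely many values in $B(x,r)$. Let $\xi_j$ be the average of $2^j$ independent copies of $\xi$, and let $\xi_j'$ be an independent copy of $\xi_j$. A superreflexive space has Rademacher type greater than one [15]. By symmetrization, $\mathbb E\|\xi_j-\xi_j'\|\le Cr2^{-cj}$. Since $\xi_{j+1}$ has the law of $(\xi_j+\xi'_j)/2$,
$$|\mathbb Ef(\xi_{j+1})-\mathbb Ef(\xi_j)|\le[f]_s\,\alpha_s(r)\,\mathbb E\|\xi_j-\xi_j'\|\le C\omega_s(r)2^{-cj}.$$
The law of large numbers gives $\mathbb Ef(\xi_j)\to f(\mathbb E\xi)$. Hence $|\mathbb Ef(\xi)-f(\mathbb E\xi)|\le C\omega_s(r)$.

It follows that the convex function $\check f(y):=\inf\{\mathbb Ef(\xi):\mathbb E\xi=y\}$ on $B(x,r)$ lies between $f-C\omega_s(r)$ and $f$. It is bounded near $x$, so it has a subgradient $a$ at $x$. For this $a$ we have $g\ge-C\omega_s(r)$ on $B(x,r)$. The upper bound in (2.1) follows from $g(x+h)+g(x-h)=\Delta_h^2f(x)$.

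For (2.2), apply (1.1) to $g$ with $1/4<2^j\theta\le1/2$. The first term is at most $C\theta\omega_s(r)$ in absolute value by (2.1). The same bound holds for each of the other $j\le\log_2(1/\theta)$ terms. $\square$

For the next lemma, suppose that the norm of $X$ has modulus of convexity of power type $q$, and that $s>1/p$, where $1/p+1/q=1$. Then $X^*$ has modulus of smoothness of power type $p$. Consequently (see [6, Chapter IV] and [19]) the function $N(a):=\|a\|^p/p$ on $X^*$ has a derivative $J:X^*\to X$ satisfying
$$\|Ja\|=\|a\|^{p-1},\qquad\|Ja-Jb\|\le C\|a-b\|^{p-1},\qquad N(b)\le N(a)+\langle b-a,Ja\rangle+C\|b-a\|^p.\tag{2.3}$$

Put $r_k:=2^{-k}$ for $k\geq1$, so that $\alpha_s(r_k)\le k^{-s}$. Given $f_i\in\Lambda_s(X)$, fix for each $x$ and $k$ a slope $a_k^i(x)$ supplied by Lemma 2.2 on $B(x,r_k)$. Comparing two affine approximations on $B(y,r_{k+1})$ gives
$$\|a^i_{k+1}(y)-a^i_k(x)\|\le Ck^{-s}\qquad\text{if }\|y-x\|\le r_k/4.\tag{2.4}$$
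These bounds need not be summable. We shall choose the centres so that only their $p$-th powers accumulate, up to a logarithm. The idea of treating $m$ functions through a divergence on an $m$-dimensional surface comes from [12].

**Lemma 2.3.** *Let $f_1,\dots,f_m\in\Lambda_s(X)$ and $\eta>0$. There is $k_*$ such that, for every $k_0\ge k_*$ and $x_{k_0}\in X$, one can find points $x_k$, $k>k_0$, with*
$$\|x_{k+1}-x_k\|\le r_k/4,\qquad\|a_k^i(x_k)-a_{k_0}^i(x_{k_0})\|\le\eta\qquad(k\ge k_0,\ i\le m).$$

**Proof.** We may assume that $m(2\eta)^{p-1}\le1/2$. Subtracting a linear functional from each $f_i$ and from all its slopes, we may also assume that $a^i_{k_0}(x_{k_0})=0$. None of the constants below depends on $k_0$ or $x_{k_0}$.

For $v=(v^1,\dots,v^m)\in X^m$ and $t\in\mathbb R^m$, write $|v|:=\sum\|v^i\|$ and $t\cdot v:=\sum t_iv^i$. Let $Q_i$ be the face $\{t_i=0\}$ of $[0,1]^m$, with its uniform probability measure. Define
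$$G_k(x,v):=\frac1{r_k}\sum_{i=1}^m\int_{Q_i}\Big[f_i\big(x+r_k(t\cdot v+v^i)\big)-f_i\big(x+r_k\,t\cdot v\big)\Big]\,dt .$$
When the cube is divided into $2^m$ equal cubes, the contributions of the inner faces cancel. Thus
$$G_k(x,v)=2^{-m}\sum_{e\in\{0,1\}^m}G_{k+1}(x+r_{k+1}\,e\cdot v,\ v).\tag{2.5}$$
The difference $R_k(x,v):=G_k(x,v)-\sum_i\langle a_k^i(x),v^i\rangle$ is given by the formula for $G_k$, with each $f_i$ replaced by its remainder from Lemma 2.2. Hence, if $|v|,|v'|\le1/2$ and $|v-v'|\le\theta\le1/2$,
$$|R_k(x,v)|\le Ck^{-s},\qquad|R_k(x,v)-R_k(x,v')|\le Ck^{-s}\theta\log(1/\theta).\tag{2.6}$$

Abbreviate $a_k^i:=a_k^i(x_k)$, and set
$$v_k:=(Ja_k^1,\dots,Ja_k^m),\qquad\mathcal E_k:=\sum_iN(a_k^i)+R_k(x_k,v_k).$$
Then $\mathcal E_{k_0}=0$. Suppose that the points up to $x_k$ have been chosen, with all their slopes of norm at most $\eta$. By (2.5) there is a point $x_{k+1}=x_k+r_{k+1}\,e\cdot v_k$ with $G_{k+1}(x_{k+1},v_k)\le G_k(x_k,v_k)$. In other words,
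$$\sum_i\langle a_{k+1}^i-a_k^i,Ja_k^i\rangle\le R_k(x_k,v_k)-R_{k+1}(x_{k+1},v_k).\tag{2.7}$$
Since $|v_k|\le1/2$, we have $\|x_{k+1}-x_k\|\le r_k/4$. If $k_*$ is large, (2.3) and (2.4) give
$$\|a^i_{k+1}\|\le2\eta,\qquad|v_{k+1}|\le1/2,\qquad|v_{k+1}-v_k|\le Ck^{-s(p-1)}\le1/2.$$
Now (2.3), (2.7) and (2.6) yield
$$\mathcal E_{k+1}-\mathcal E_k\le Ck^{-sp}+R_{k+1}(x_{k+1},v_{k+1})-R_{k+1}(x_{k+1},v_k)\le Ck^{-sp}\log k .$$
Adding these estimates over the steps made so far, we obtain
$$\sum_iN(a^i_{k+1})\le Ck_*^{-s}+C\sum_{j\ge k_*}j^{-sp}\log j .$$
As $sp>1$, the right side is at most $\eta^p/p$ when $k_*$ is large. So $\|a_{k+1}^i\|\le\eta$, and the induction continues. $\square$

**Proof of Theorem 1.2(a).** Suppose first that $s>1$, and let $f\in\Lambda_s(X)$. By (1.1), the quotients $2^j(f(y+2^{-j}h)-f(y))$ converge, uniformly for bounded $h$, to a limit $L_y(h)$ with
$$|f(y+h)-f(y)-L_y(h)|\le[f]_s\|h\|\sum_{k\ge1}\alpha_s(2^{-k}\|h\|)=o(\|h\|).$$
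The function $L_y$ is continuous, vanishes at 0 and has zero second differences, so it is linear. The estimate is uniform in $y$, so $f$ is $C^1$. The assertion then holds with $x=\bar x$.

Now let $s(X)<s\le1$. After renorming we are in the setting of Lemma 2.3. Fix $\bar x$, $m$ and $\eta$. Choose $k_1<k_2<\cdots$ so that the lemma applies at $k_l$ to $f_1,\dots,f_{m+l}$ with tolerance $2^{-l-1}\eta/m$. Start from $x_{k_1}:=\bar x$, and use the $l$-th application for the steps from $k_l$ to $k_{l+1}$.

The points $x_k$ converge to some $x$ with $\|x-x_k\|\le r_k/2$. For every $i$ the slopes $a_k^i(x_k)$ form a Cauchy sequence, with limit $a^i$ say. For $i\le m$ we have $\|a^i-a^i_{k_1}(\bar x)\|\le\eta/(2m)$. If $r_k/4<\|h\|\le r_k/2$, then $x$ and $x+h$ lie in $B(x_k,r_k)$, and (2.1) gives
$$|f_i(x+h)-f_i(x)-\langle a_k^i(x_k),h\rangle|\le C_ik^{-s}\|h\|.$$
Thus each $f_i$ is Fréchet differentiable at $x$ with derivative $a^i$. Since $k_1$ may be arbitrarily large, the common points of differentiability are dense.

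Finally, let $x^*\in D_F(f_1+\dots+f_m)(\bar x)$. By (2.1),
$$\Big\langle x^*-\sum_{i\le m}a_k^i(\bar x),\,h\Big\rangle\le o(r_k)\qquad\text{uniformly for }\|h\|\le r_k.$$
Hence $\sum_{i\le m}a_k^i(\bar x)\to x^*$ in norm, and a large $k_1$ gives the required estimate. $\square$

## 3. Trees in the dual space

The gradients of our examples will follow the branches of dyadic martingales in $X^*$. We need martingales that are large on every branch, and we need them at the critical exponent itself.

A *tree* of height $n$ in a Banach space $Y\neq\{0\}$ is a family $(d_\sigma)\subset Y$ indexed by the sign sequences $\sigma$ of lengths $0,\dots,n-1$. For a *branch* $\varepsilon\in\{-1,1\}^n$ write $d_k(\varepsilon):=d_{(\varepsilon_1,\dots,\varepsilon_{k-1})}$. Given positive weights $w=(w_k)$, put
$$\tau_n(Y,w):=\sup\ \mathbb E\Big\|\sum_{k=1}^nw_k\varepsilon_kd_k(\varepsilon)\Big\|,$$
where the supremum is over trees in $B_Y$ and $\varepsilon$ is uniformly distributed. We write $\tau_n(Y)$ when all the weights are 1.

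For fixed $n$ we use the value functions
$$W_n(y):=\|y\|,\qquad W_{k-1}(y):=\sup_{b\in B_Y}\tfrac12\big(W_k(y+w_kb)+W_k(y-w_kb)\big).\tag{3.1}$$
They are even, convex and 1-Lipschitz. Also $W_0(0)=\tau_n(Y,w)$ and $\|y\|\le W_k(y)\le\|y\|+\tau_n(Y,w)$.

The first lemma is essentially due to Pisier [15]. We include a proof, in the manner of Lancien [11], for the form we need.

**Lemma 3.1.** *If $0<\theta<1$ and $\tau_n(Y)\le An^\theta$ for all $n$, then $q(Y^*)\le1/(1-\theta)$.*

**Proof.** Constant trees show that $\theta\ge1/2$. Fix $q>1/(1-\theta)$. For unit weights, $V:=\frac1n\sum_{k=1}^nW_k$ satisfies
$$\tfrac12\big(V(y+b)+V(y-b)\big)\le V(y)+An^{\theta-1}\qquad(b\in B_Y).$$
Its conjugate $V^*$ maps $B_{Y^*}$ into $[-An^\theta,0]$. For $a,a'\in B_{Y^*}$, test $V^*(a)$ at $y+b$ and $V^*(a')$ at $y-b$, and take the supremum over $y$ and $b$. This gives
$$\tfrac12\big(V^*(a)+V^*(a')\big)-V^*\big(\tfrac{a+a'}2\big)\ge\tfrac12\|a-a'\|-An^{\theta-1}.$$
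So for $\psi_n:=V^*/(An^\theta)$, the corresponding midpoint gap is at least $1/n$ whenever $\|a-a'\|\ge4An^{\theta-1}$. Consequently
$$\psi:=\sum_{j\ge1}j^{-2}\big(\psi_{2^j}-\psi_{2^j}(0)\big)$$
is a bounded even convex function on $B_{Y^*}$ whose midpoint gap is at least $c\|a-a'\|^q$.

In particular $\psi(a)\ge c\|2a\|^q$. Moreover $\psi$ is $L$-Lipschitz on $\frac12B_{Y^*}$ for some $L$. Thus $D:=\{\psi\le c2^{-q}\}\subset\frac14B_{Y^*}$ is the unit ball of an equivalent norm. If $a,a'\in D$, then $D$ contains the ball of radius $\min\{1/4,\,c\|a-a'\|^q/L\}$ about their midpoint. The new norm therefore has modulus of convexity of power type $q$. $\square$

One extra coordinate turns a bound on average into a bound on every branch.

**Lemma 3.2.** *For each $n$ there is a tree $(b_\sigma,c_\sigma)$ of height $n$ in $B_Y\times[-1,1]$ such that, for every branch $\varepsilon$,*
$$\Big\|\sum_kw_k\varepsilon_kb_k(\varepsilon)\Big\|+\Big|\sum_kw_k\varepsilon_kc_k(\varepsilon)\Big|\ge\tfrac12\tau_n(Y,w).$$

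**Proof.** Put $\tau:=\tau_n(Y,w)$ and proceed by induction on the length of $\sigma$. Let $\sigma$ have length $k-1$, and let $y:=\sum_{j<k}w_j\sigma_jb_j(\sigma)$. Choose $b_\sigma$ attaining the supremum in (3.1) to within $\tau/(2n)$. Define $c_\sigma\in[-1,1]$ by
$$w_kc_\sigma:=\tfrac12\big(W_k(y+w_kb_\sigma)-W_k(y-w_kb_\sigma)\big).$$
For both values of $\varepsilon_k$,
$$W_k(y+w_k\varepsilon_kb_\sigma)-w_k\varepsilon_kc_\sigma\ge W_{k-1}(y)-\tau/(2n).$$
Summing along a branch proves the lemma. $\square$

The next lemma gives the endpoint. It is a martingale counterpart of the openness of stable type in Maurey and Pisier [13].

**Lemma 3.3.** *Let $0<s\le1$ and $w_k\in(0,1]$ with $\sum w_k^{1/s}=\infty$. If $\sup_n\tau_n(Y,w)<\infty$, then $\tau_n(Y)=O(n^\theta)$ for some $\theta\in(0,s)$.*

**Proof.** Let $Z:=Y\oplus_1\mathbb R$. Since $Y$ contains a line, $A:=1+\sup_n\tau_n(Z,w)$ is finite. We first show that every $Z$-valued martingale $(M_k)_{k=0}^m$ with $M_0=0$ and $\|M_k-M_{k-1}\|\le w_k/2$ satisfies
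$$\mathbb E\|M_m\|\le A.\tag{3.2}$$
Use (3.1) for $Z$ with $n=m$. If $\xi$ has mean zero, $\|\xi\|\le w_k/2$ and $\xi'$ is an independent copy, then convexity and symmetry give
$$\mathbb EW_k(y+\xi)\le\mathbb EW_k(y+\xi-\xi')\le W_{k-1}(y).$$
Conditioning shows that $\mathbb EW_k(M_k)$ is nonincreasing, and (3.2) follows.

Call $U_j:=\sum_{k\le j}\varepsilon_kd_k(\varepsilon)$ a *walk* if $(d_\sigma)$ is a tree of infinite height in $B_Z$. For $R>0$ let $T(R)\geq1$ be the infimum, over all walks, of the expectation of $\zeta:=\inf\{j:\|U_j\|\ge R\}$. Put $\lambda:=1/(16A)$. Choose $m$, and then $\theta\in(0,s)$, so that
$$\sum_{k\le m}(\lambda w_k)^{1/\theta}\ge2.$$
Let $R_0:=\max_{k\le m}(\lambda w_k)^{-1}$. We claim that
$$T(R)\ge\tfrac12\sum_{k\le m}T(\lambda w_kR)\qquad(R\ge R_0).\tag{3.3}$$

Take a walk with $\mathbb E\zeta<\infty$ and put $\zeta_0:=0$. If $\|U_{\zeta_{k-1}}\|<R/2$, we run a $k$-th stage, which ends at the first time $\zeta_k>\zeta_{k-1}$ with $\|U_{\zeta_k}-U_{\zeta_{k-1}}\|\ge\lambda w_kR$. Otherwise put $\zeta_k:=\zeta_{k-1}$.

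During stage $k$ the walk stays within $\lambda w_kR+1\le2\lambda w_kR\le R/2$ of $U_{\zeta_{k-1}}$. Hence $\zeta_m\le\zeta$. By optional stopping, (3.2) applies to $M_k:=U_{\zeta_k}/(4\lambda R)$, so $\mathbb E\|U_{\zeta_m}\|\le R/4$. With probability at least $1/2$, therefore, $\|U_{\zeta_m}\|<R/2$, and on this event all $m$ stages are run. Given that stage $k$ is run, its expected length is at least $T(\lambda w_kR)$. This proves (3.3).

The bound $T(R)\ge(R/R_0)^{1/\theta}$ is trivial for $R\le R_0$. By (3.3) and induction on $l$, it holds for $R\le\lambda^{-l}R_0$, and so for all $R$. Finally, take the tree of Lemma 3.2 for unit weights, halve it and extend it by zeros. The resulting walk has $\|U_n\|\ge\tau_n(Y)/4$ on every branch. Thus $T(\tau_n(Y)/4)\le n$, which gives $\tau_n(Y)\le4R_0n^\theta$. $\square$

**Proposition 3.4.** *Let $X$ be infinite dimensional, let $s=s(X)$, and let $w_k\in(0,1]$ satisfy $\sum w_k^{1/s}=\infty$. For each finite dimensional subspace $E\subset X$ there are $u\in X$ and $K>0$ with the following property. For every $M$ there is a tree $(d_\sigma)$ of finite height in $E^\perp$ such that*
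$$\|d_\sigma\|\le K,\qquad\langle d_\sigma,u\rangle=1,\qquad\Big\|\sum_kw_k\varepsilon_kd_k(\varepsilon)\Big\|\ge M\qquad\text{for all }\sigma\text{ and }\varepsilon.\tag{3.4}$$

**Proof.** Choose $u,v$ linearly independent modulo $E$, with biorthogonal functionals $u^*,v^*\in E^\perp$. Let $F:=E+\operatorname{span}\{u,v\}$ and $Y:=F^\perp$. The space $X/F$ embeds in $Y^*$, and $X$ is isomorphic to $F\oplus X/F$. So $q(X)\le q(Y^*)$.

If $\tau_n(Y,w)$ were bounded, Lemmas 3.3 and 3.1 would give $s(X)\le\theta<s$. It is therefore unbounded. Take the trees of Lemma 3.2 and put $d_\sigma:=b_\sigma+c_\sigma v^*+u^*$. Then (3.4) holds for a suitable height, because $\|b\|+|c|\le C\|b+cv^*+tu^*\|$ for all $b\in Y$ and $c,t\in\mathbb R$. $\square$

## 4. Limiting examples at the critical exponent

Throughout this section $0<s\le1$.

### 4.1. Smooth pairs with large gradients

**Lemma 4.1.** *Let $0<\rho_{i+1}\le\rho_i/2$ for $i\geq1$. Suppose that $\phi_i\in C^2(X)$ and $c_i\in\mathbb R$ satisfy*
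$$|\phi_i|\le\rho_i,\qquad\|\nabla\phi_i\|\le1,\qquad\|\nabla^2\phi_i\|\le1/\rho_{i+2},\qquad|c_i|\le\alpha_s(\rho_{i+2}).$$
*Then $[\sum_ic_i\phi_i]_s$ is bounded by an absolute constant.*

**Proof.** For $t=\|h\|>0$ we have $|\Delta_h^2\phi_i|\le\min\{4\rho_i,\,2t,\,t^2/\rho_{i+2}\}$. The indices with $\rho_i\le t$ contribute at most $8\omega_s(t)$. At most two indices satisfy $\rho_{i+2}<t<\rho_i$, and together they contribute at most $4\omega_s(t)$. For $\rho\ge t$,
$$\alpha_s(\rho)\le\alpha_s(t)\big(1+\log_2(\rho/t)\big)\le C\alpha_s(t)(\rho/t)^{1/2}.$$
The remaining indices therefore contribute at most $C\omega_s(t)\sum_{\rho_{i+2}\ge t}(t/\rho_{i+2})^{1/2}\le C\omega_s(t)$. $\square$

We now fix
$$\rho_i:=(i!)^{-2},\qquad w_k:=\alpha_s(\rho_{3k+4}).\tag{4.1}$$
These weights decrease and are comparable to $(k\log(k+1))^{-s}$. Hence $\sum w_k^{1/s}=\infty$, while $\sum w_k/k<\infty$.

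In the next construction $g_1$ is a sum of sawtooth functions whose gradients follow a branch of the tree. This breaks down near the walls at which the branch changes. The function $g_2$ is steep in the direction $u$ near those walls, much like the functions attached to thin sets by Alberti, Csörnyei and Preiss [1].

**Proposition 4.2.** *Let $(d_\sigma)$ be a tree of height $n$ in $X^*$ satisfying (3.4) with the weights (4.1). There are $C^\infty$ functions $g_1,g_2$, whose gradients are bounded and lie in the span of the tree, such that*
$$\sup|g_i|+[g_i]_s\le C\quad(i=1,2),\qquad\|\nabla g_1(x)\|+\|\nabla g_2(x)\|\ge M/C-C\quad(x\in X).$$
*The constant $C$ depends only on $s$, $K$ and $\|u\|$.*

**Proof.** *Cells.* We define open sets called cells. Each carries a sign sequence as its label, and a list of affine functions. The only cell of level 0 is $X$, with empty label and empty list.

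Let $1\le k\le n$, let $P$ be a cell of level $k-1$ with label $\sigma$, and put $d_P:=d_\sigma$. The children of $P$ are the nonempty sets
$$\{x\in P:\ \nu\rho_{3k}<d_P(x)<(\nu+1)\rho_{3k}\},\qquad\nu\in\mathbb Z.$$
Such a child has level $k$ and label $(\sigma,(-1)^\nu)$. Its list is that of $P$ together with $d_P-\nu\rho_{3k}$ and $(\nu+1)\rho_{3k}-d_P$. Each cell is the set on which all functions in its list are positive. The cells of a given level are disjoint, form a locally finite family, and have dense union.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. For $i\geq3$ and a cell $P$ of level less than $i/3$, put
$$\chi_{P,i}(x):=\prod_\ell\chi\big(\ell(x)/\rho_{i-1}\big),$$
where $\ell$ runs through the list of $P$. There are fewer than $i$ factors, and $\rho_{i-1}=i^2\rho_i$. Hence
$$\|\nabla\chi_{P,i}\|\le C/(i\rho_i),\qquad\|\nabla^2\chi_{P,i}\|\le C/(i\rho_i)^2.\tag{4.2}$$

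*The first function.* Let $S_k$ be the convolution of $t\mapsto\operatorname{dist}(t,2\rho_{3k}\mathbb Z)$ with a standard mollifier of radius $\rho_{3k+2}$. Then $|S_k|\le\rho_{3k}$, $|S_k'|\le1$ and $|S_k''|\le C/\rho_{3k+2}$. Moreover $S_k'=(-1)^\nu$ at those points of $(\nu\rho_{3k},(\nu+1)\rho_{3k})$ that are farther than $\rho_{3k+2}$ from both ends. Set
$$\phi_{3k}:=\sum_{P\text{ of level }k-1}\chi_{P,3k}\,S_k(d_P),\qquad g_1:=\sum_{k=1}^nw_k\phi_{3k}.$$
The terms of $\phi_{3k}$ have disjoint supports.

*The second function.* Fix a smooth nondecreasing $H:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and has compactly supported derivative. For $i\ge4$ let
$$H_i(t):=\rho_iH(t/\rho_i)\big(1-\chi(4|t|/\rho_{i-1})\big).$$
Then $H_i(t)=t$ for $|t|\le\rho_i$, and $H_i(t)=0$ for $|t|\ge\rho_{i-1}/4$. Also
$$|H_i|\le2\rho_i,\qquad-C/i^2\le H_i'\le C,\qquad|H_i''|\le C/\rho_i.$$
For $1\le k\le n$ and $i\in\{3k+1,3k+2\}$ set
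$$\phi_i:=\sum_{j=1}^k\ \sum_{P\text{ of level }j-1}\ \sum_{\nu\in\mathbb Z}\chi_{P,i}\,H_i(d_P-\nu\rho_{3j}),$$
and let $g_2:=\sum_{k=1}^nw_k(\phi_{3k+1}+\phi_{3k+2})$.

The sum defining $\phi_i$ is locally finite, and its terms again have disjoint supports. For two terms with the same $j$, this holds because the cells are disjoint and $\rho_{i-1}\le\rho_{3j}$. Now let $j<j'$, and let $x$ lie in the support of a term belonging to a cell $P'$ of level $j'-1$. The only cell of level $j-1$ containing $x$ is the ancestor $P$ of $P'$. The cutoff $\chi_{P',i}$ forces $\operatorname{dist}(d_P(x),\rho_{3j}\mathbb Z)\ge\rho_{i-1}/2$. So $x$ lies in the support of no term with index $j$.

By disjointness and (4.2), all the $\phi_i$, $3\le i\le3n+2$, satisfy the hypotheses of Lemma 4.1 up to a factor $C$. The weight attached to $\phi_i$ is at most $\alpha_s(\rho_{i+2})$. This proves the upper bounds for $g_1$ and $g_2$. Since $\langle d_P,u\rangle=1$, we also have
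$$\langle\nabla\phi_i,u\rangle\ge-C/i\qquad\text{for }i\in\{3k+1,3k+2\}.\tag{4.3}$$

*The lower bound.* By continuity it suffices to consider a point $x$ in a cell of level $n$, with label $\varepsilon$ say. Let $\delta_k$ be the least value at $x$ of the functions listed for the cell of level $k$ containing $x$. Then $\infty=\delta_0\ge\delta_1\ge\dots\ge\delta_n>0$. Call $k$ *bad* if $\delta_k\le\rho_{3k+2}$, and put
$$\beta:=\sum_{k\text{ bad}}w_k.$$
If neither $k-1$ nor $k$ is bad, then $\nabla\phi_{3k}(x)=\varepsilon_kd_k(\varepsilon)$. As the weights decrease, (3.4) gives
$$\|\nabla g_1(x)\|\ge M-C\beta.\tag{4.4}$$

Let $k$ be bad and $i\in\{3k+1,3k+2\}$. Let $j$ be the least index with $\delta_j<\rho_{i-1}$. Since $\delta_k\le\rho_i$, we have $1\le j\le k$. There are two cases.

If $\delta_j\le\rho_i$, let $P$ be the cell of level $j-1$ containing $x$. Because $\delta_{j-1}\ge\rho_{i-1}$, the cutoff $\chi_{P,i}$ attains its maximum value 1 at $x$. Also $\operatorname{dist}(d_P(x),\rho_{3j}\mathbb Z)=\delta_j\le\rho_i$. Therefore $\nabla\phi_i(x)=d_P$ and $\langle\nabla\phi_i(x),u\rangle=1$.

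Otherwise $\rho_i<\delta_j<\rho_{i-1}$, and we call $i$ *lost*. In this case $j<k$ and $\delta_j<\rho_{3k}\le\rho_{3j+2}$. So $j$ is itself bad, and $w_k\le w_j$. The inequalities $\rho_i<\delta_j<\rho_{i-1}$ show that $j$ determines $i$. Hence the lost indices have total weight at most $\beta$.

The indices $i$ that we considered have total weight $2\beta$. Using (4.3) for the lost indices and for those not considered, we obtain
$$\langle\nabla g_2(x),u\rangle\ge\beta-C\sum_kw_k/k\ge\beta-C.$$
Together with (4.4), this gives $M\le\|\nabla g_1(x)\|+C\|\nabla g_2(x)\|+C$. $\square$

### 4.2. Passing to the limit

**Lemma 4.3.** *Let $\Omega\subset X$. Suppose that for each finite dimensional subspace $E\subset X$ and each $M$ there are $C^1$ functions $g_1,g_2$ such that*

(i) *$\sup|g_i|+[g_i]_s\le1$ for $i=1,2$;*

(ii) *their gradients lie in a bounded subset of a finite dimensional subspace of $E^\perp$;*

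(iii) *$\|\nabla g_1\|+\|\nabla g_2\|\ge M$ on $\Omega$.*

*Then some sum $(f_1,f_2)=\sum_{l\geq1}2^{-l}(g_1^l,g_2^l)$ of such pairs consists of bounded members of $\Lambda_s(X)$ with the following properties. At each $x\in\Omega$ they are not both Gâteaux differentiable, and*
$$\partial f_1(x)+\partial f_2(x)=\partial_cf_1(x)+\partial_cf_2(x)=\emptyset.$$
*If $X$ is separable or reflexive, the sum can be chosen so that no linear combination of $f_1$ and $f_2$ has a nonzero singular subgradient, limiting or Clarke, at any point of $X$.*

**Proof.** We choose the pairs inductively, together with increasing finite dimensional subspaces $E_l\subset X$ and $V_l\subset X^*$. Start with $E_1:=\{0\}$. Given $E_l$, take a pair for $E_l$ with $M$ so large that the partial sums $f_i^l:=\sum_{j\le l}2^{-j}g_i^j$ satisfy
$$\|\nabla f_1^l(x)\|+\|\nabla f_2^l(x)\|\ge l\qquad(x\in\Omega).\tag{4.5}$$
This is possible because the earlier gradients are bounded. Let $V_l$ be the span of the gradients of the first $l$ pairs. Choose $E_{l+1}\supset E_l$ so that
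$$\|y^*\|\le2\big\|y^*|_{E_{l+1}}\big\|\qquad(y^*\in V_l).\tag{4.6}$$
If $X$ is separable, also make $\bigcup E_l$ dense. By (i), the limits $f_1,f_2$ are bounded members of $\Lambda_s(X)$.

Let $f$ be a linear combination of $f_1,f_2$, and let $f^l$ be the same combination of $f_1^l,f_2^l$. For $e\in E_{l+1}$, the function $f-f^l$ is constant on every line parallel to $e$. So any Fréchet subderivative or Gâteaux derivative $x^*$ of $f$ at $x$ satisfies
$$\langle x^*,e\rangle=\langle\nabla f^l(x),e\rangle\qquad(e\in E_{l+1}).\tag{4.7}$$
Since $\nabla f^l$ is continuous, (4.7) extends to $x^*\in\partial f(x)$, and members of $\partial^\infty f(x)$ vanish on $E_{l+1}$. For the same reason, both vectors $\pm(e,\langle\nabla f^l(x),e\rangle)$ lie in the Clarke tangent cone to $\operatorname{epi}f$ at $(x,f(x))$. So the same conclusions hold for $\partial_cf(x)$ and $\partial_c^\infty f(x)$.

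Suppose that $x_1^*,x_2^*$ were subgradients or Gâteaux derivatives of $f_1,f_2$ at one point $x\in\Omega$. Then (4.5)–(4.7) would give $\|x_1^*\|+\|x_2^*\|\ge l/2$ for every $l$, which is impossible.

A singular subgradient $x^*$ of $f$ vanishes on $\bigcup E_l$, so it is zero in the separable case. In general it also vanishes on each vector annihilated by $V:=\bigcup V_l$, since $f$ is constant in such directions. If $X$ is reflexive, this places $x^*$ in the norm closure of $V$. By (4.6), $\bigcup E_l$ norms that closure up to a factor 2. Again $x^*=0$. $\square$

**Proof of Theorem 1.2(b).** The classes are nested, so we may take $s=s(X)$. Given $E$, apply Proposition 3.4 with the weights (4.1), and then Proposition 4.2. The resulting constant $C$ may depend on $E$, but not on $M$. Dividing the functions by $C$ therefore verifies the hypotheses of Lemma 4.3 with $\Omega=X$. $\square$

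## 5. Consequences and a concrete example

Taking $s=1$ in Theorem 1.2 gives a characterization of superreflexivity.

**Corollary 5.1.** *For an infinite dimensional Banach space $X$ the following are equivalent.*

(a) *$X$ is superreflexive.*

(b) *Every countable subset of $\Lambda_1(X)$ has a common point of Fréchet differentiability.*

(c) *Any two members of $\Lambda_1(X)$ have a common point of Gâteaux differentiability.*

(d) *For any $f_1,f_2\in\Lambda_1(X)$ there is a point $x$ with $\partial_cf_1(x)+\partial_cf_2(x)\ne\emptyset$.*

For $s\le1$ one cannot in general take $x=\bar x$ in Theorem 1.2(a), even if derivatives are replaced by subgradients and the qualification condition is assumed.

**Example 5.2.** Let $X$ be infinite dimensional, and either separable or reflexive. Given a finite dimensional subspace $E$, choose $d\in E^\perp$ of norm one and put
$$g_1(x):=c\sum_{i=1}^n\alpha_1(2^{-i-2})\,2^{-i}\sin\big(2^id(x)\big),\qquad g_2:=-g_1.$$
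By Lemma 4.1, a small absolute constant $c$ gives $\sup|g_1|+[g_1]_1\le1$. On the other hand $\|\nabla g_1(0)\|\to\infty$ as $n\to\infty$. Lemma 4.3 with $\Omega=\{0\}$ produces $f_1=-f_2\in\Lambda_1(X)$ with no nonzero singular subgradients. The origin minimizes $f_1+f_2$, but
$$\partial f_1(0)+\partial f_2(0)=\partial_cf_1(0)+\partial_cf_2(0)=\emptyset.$$

An infinite dimensional superreflexive space thus has three regimes for summands in $\Lambda_s(X)$.

(a) For $s>1$ the summands are $C^1$ and the sum rule is exact.

(b) For $s(X)<s\le1$ the qualified sum rule can fail at a minimizer, but there are always nearby points at which all summands are differentiable and their derivatives nearly cancel.

(c) For $s\le s(X)$ the right side of the sum rule can be empty everywhere, although the qualification condition holds everywhere.

**Remark 5.3.** In Theorem 1.2(b) we obtain the qualification condition only for separable or reflexive spaces. Also, the threshold is exact on the scale $\Lambda_s$, but we have not determined it for general moduli. The proof of Lemma 2.3 loses a logarithm, and we do not know whether that loss is necessary.

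In $\ell_q$ with $q\geq2$, the trees can be replaced by the coordinate functionals.

**Example 5.4.** Let $X=\ell_q$ with $2\le q<\infty$, and let $1/p+1/q=1$, so that $s(X)=1/p$. Define
$$f_1(x):=\sum_{k=1}^\infty\frac{\sin(2^kx_k)}{2^kk^{1/p}},\qquad f_2(x):=\sum_{k=1}^\infty\frac{\cos(2^kx_k)}{2^kk^{1/p}}.$$
These are classical lacunary series with each frequency moved to its own coordinate. They belong to $\Lambda_{1/p}(\ell_q)$ by Lemma 4.1.

The argument for (4.7), applied to each coordinate, shows that all their singular subgradients vanish. It also shows that subgradients $x_1^*,x_2^*$ of $f_1,f_2$ at a point $x$ must have coordinates $k^{-1/p}\cos(2^kx_k)$ and $-k^{-1/p}\sin(2^kx_k)$. Since $p\le2$, this would give
$$\|x_1^*\|_p^p+\|x_2^*\|_p^p=\sum_{k=1}^\infty\frac{|\cos(2^kx_k)|^p+|\sin(2^kx_k)|^p}{k}\ge\sum_{k=1}^\infty\frac1k=\infty .$$
So at every point one of the two functions has no subgradient.

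Series with fixed functionals reflect the Rademacher type of $X^*$, and this does not determine $s(X)$. James's nonreflexive space of type 2 [10] has a dual of nontrivial type, yet its critical exponent is 1. This is why Section 4 lets the functionals depend on the cell.
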